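# Gibbs sampling for hidden Markov chains: How much can single-site updating gain?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-site Gibbs sampler for a hidden Markov model can have a smaller Monte Carlo variance than the forward–backward sampler, which draws the hidden chain exactly. For every sample and every square-integrable function of the parameters, the ratio of the two variances is at least 2/3 for the left-to-right sweep and at least 3/4 for the even–odd sweep. For smooth functions, and a prior restricted to a neighbourhood of a regular mode, we find the large-sample form of both variances. The lower limit of the ratio is then at least 3/4 for every sweep order, and this constant is best possible.

*AMS Subject Classifications:* 62M05, 62F15, 65C05.

*Keywords:* Asymptotic variance; blocking; duality principle; missing information; systematic scan.

## 1. Introduction

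In a hidden Markov model, an unobserved chain $z=(z_1,\dots,z_n)$ on $\{1,\dots,K\}$, with transition matrix $(p_{kl})$, selects the distribution of each observation. Given $z$, the $y_i$'s are independent with densities $f(y_i\mid\xi_{z_i})$, where $f(y\mid\xi)=\exp(\xi\cdot t(y)-\psi(\xi))$. Let $\theta$ collect the unknown parameters and set $z_1=1$. The law of $z$ given $\theta$ and $y$ is

$$g_\theta(z)\propto\prod_{i=2}^n p_{z_{i-1}z_i}\,f(y_i\mid\xi_{z_i}).\tag{1.1}$$

Bayes estimators are usually computed by drawing $\theta^{(m)}$ from $\pi(\theta\mid y,z^{(m-1)})$, updating $z$, and averaging $h(\theta^{(m)})$ over $m$. Robert, Celeux and Diebolt (1993) update $z$ by one *sweep*, in which $z_2,\dots,z_n$ are redrawn in turn from their full conditionals. The sequence $(\theta^{(m)})$ is then not Markov, but their duality principle provides a central limit theorem, whose variance we call $\sigma_S^2(h)$. Chib (1996) draws $z$ exactly from (1.1) by the forward–backward recursions, which gives a variance $\sigma_F^2(h)$. Scott (2002) gave mathematical and empirical evidence that the exact draw mixes faster, and the sweep is commonly regarded as a cheap approximation to it.

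Existing theory mostly bounds the loss caused by an inexact update (Andrieu, Lee and Vihola, 2018; Qin, Ju and Wang, 2023; Ascolani, Roberts and Zanella, 2024; Gao, Roberts and Wang, 2026). In the other direction, the comparison of Andrieu et al. shows that a reversible update gains at most a factor 2, and gains nothing if it is also positive semidefinite. A sweep is not reversible, so neither statement covers it. Blocking is known to worsen the convergence rate for some Gaussian targets (Roberts and Sahu, 1997), and Mak and Hobert (2026) study when blocked samplers inherit a spectral gap.

We ask whether the sweep can be *more* accurate per iteration than the exact draw, and by how much. Section 2 bounds the gain for every sample. Section 3 finds both variances for large samples, when the prior is restricted to a neighbourhood of a regular mode, and shows that the gain is then at most a quarter. In a two-state model of this kind, with second eigenvalue $\lambda$, the ratio $\sigma_S^2/\sigma_F^2$ for $h=p_{21}-p_{12}$ tends to

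$$1+\frac{\lambda}{(1-\lambda)^2}\tag{1.2}$$

as the sample grows and then the signal weakens. This equals $7/9$ at $\lambda=-1/2$ and tends to $3/4$ as $\lambda\to-1$. A second example shows a gain for small positive $\lambda$.

## 2. Finite samples

In this section the prior is arbitrary, provided that the posterior is proper and the $p_{kl}$'s are almost surely positive. A sweep visits each of the sites $2,\dots,n$ once, in a fixed order. For either sampler, run in stationarity, write

$$\sigma^2(h)=\operatorname{Var}(h\mid y)+\Delta(h),\qquad \Delta(h)=2\sum_{m\ge1}\operatorname{Cov}\big(h(\theta^{(1)}),h(\theta^{(m+1)})\big).$$

We work in $L^2$ of the joint posterior of $(\theta,z)$. Let $Q$, $F$ and $\Pi_i$ be the conditional expectations given $z$, given $\theta$, and given everything except $z_i$, respectively. Put $D_i=I-\Pi_i$ and $\|v\|_*=\|(I-F)v\|$. The projections $\Pi_i$ and $\Pi_j$ commute when $|i-j|\ge2$. The sweep operator $S$ is the product of the $\Pi_i$'s in the order of the visits, and $SF=FS=F$.

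Apply the factors of $S$ to a function $v$ one at a time, and let $d_i=d_i(v)$ be the part removed by $\Pi_i$. It lies in the range of $D_i$, and Pythagoras' theorem gives

$$v-Sv=\sum_i d_i,\qquad \|v\|^2-\|Sv\|^2=\sum_i\|d_i\|^2 .$$

Consequently,

$$2\langle v,v-Sv\rangle=\sum_i\|d_i\|^2+\|v-Sv\|^2.\tag{2.1}$$

Projection methods of this kind go back to Liu, Wong and Kong (1994) and Greenwood, McKeague and Wefelmeyer (1998).

Let $H_0$ be the space of centred functions of $z$. On $H_0$, define $A=Q(I-S)$ and $B=Q(I-F)$. Each is the identity minus the transition matrix of the corresponding chain $(z^{(m)})$. These matrices have positive entries, so $A$ and $B$ are invertible. For centred $h$, conditioning on $z^{(1)}$ shows that the covariance at lag $m\ge1$ is $\langle Qh,(QS)^{m-1}Qh\rangle$, and likewise with $F$ in place of $S$. The duality principle thus takes the form

$$\Delta_S(h)=2\langle Qh,A^{-1}Qh\rangle,\qquad \Delta_F(h)=2\langle Qh,B^{-1}Qh\rangle.\tag{2.2}$$

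**Theorem 1.** *For every $n\ge3$, every $y$ and every $h(\theta)$ with finite posterior variance, $\Delta_S(h)\ge\gamma\Delta_F(h)\ge0$, and hence $\sigma_S^2(h)\ge\gamma\sigma_F^2(h)$, where*

(i) *$\gamma=1/2$ for an arbitrary order;*

(ii) *$\gamma=2/3$ for the left-to-right order;*

(iii) *$\gamma=3/4$ if all even sites are visited before all odd sites.*

**Proof.** Centre $h$, and put $v=A^{-1}Qh$ and $b=B^{-1}Qh$. Then $\Delta_F=2\|b\|_*^2$. Since $F(v-Sv)=0$,

$$\|b\|_*^2=\langle b,Qh\rangle=\langle b,v-Sv\rangle\le\|b\|_*\,\|v-Sv\|.$$

Therefore $\|v-Sv\|^2\ge\Delta_F/2$. By (2.1) and (2.2),

$$\Delta_S=\sum_i\|d_i\|^2+\|v-Sv\|^2,$$

which proves (i). It remains to bound the first term from below.

(ii) Here $S=\Pi_2\cdots\Pi_n$. Put $v_i=\Pi_i\cdots\Pi_nv$ and $v_{n+1}=v$, so that $d_i=v_{i+1}-v_i$. For $i\ge3$, the contraction $R=\Pi_2\cdots\Pi_{i-2}$ commutes with $\Pi_i$, and

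$$\sum_{j<i}d_j=v_i-Sv=v_i-Rv_i+Rd_{i-1}.$$

Both $v_i$ and $Rv_i$ lie in the range of $\Pi_i$, so they are orthogonal to $d_i$. Hence

$$\Big\langle d_i,\sum_{j<i}d_j\Big\rangle=\langle d_i,Rd_{i-1}\rangle\le\|d_i\|\,\|d_{i-1}\|.$$

Summing over $i$ gives $\|v-Sv\|^2\le3\sum\|d_i\|^2$. Thus $\Delta_S\ge\frac43\|v-Sv\|^2\ge\frac23\Delta_F$.

(iii) Sites of equal parity commute, so $S$ is a product of two orthogonal projections. If these remove $d'$ and $d''$, then $v-Sv=d'+d''$ and $\sum\|d_i\|^2=\|d'\|^2+\|d''\|^2\ge\frac12\|v-Sv\|^2$. Thus $\Delta_S\ge\frac32\|v-Sv\|^2\ge\frac34\Delta_F$. □

## 3. Large samples

We first need two estimates which are uniform in $n$. Fix $\varepsilon>0$. A *specification* $s$ consists of a matrix $p$ with entries in $[\varepsilon,1]$ and positive functions $\varphi_i$. It defines $g_s(z)\propto\prod_{i\ge2} p_{z_{i-1}z_i}\varphi_i(z_i)$.

Under $g_s$, $z$ is a Markov chain with transitions of the form $q_i(l\mid k)\propto p_{kl}\beta_i(l)$, so $q_i(\cdot\mid k)\ge\varepsilon^2q_i(\cdot\mid k')$. The full conditionals satisfy the same inequality with $\varepsilon^4$, for any two values of the neighbours.

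Put $\alpha=\varepsilon^4/2$. For a kernel $q$ of either kind, let $\nu$ be its value when the neighbours equal 1. Then

$$q=\alpha\nu+(1-\alpha)\tilde q,\qquad 0\le(1-\alpha)\tilde q\le(1-2\alpha^2)\,q.\tag{3.1}$$

Each draw can therefore be made from a coin and a uniform variable, by inverting the distribution function of $\nu$ or $\tilde q$. With probability $\alpha$ the coin selects $\nu$, and the draw ignores the neighbours. We call this a *renewal*.

The next lemma is of a standard type. Its proof is a disagreement coupling, as in Chazottes, Redig and Völlering (2011).

**Lemma 2.** *There are $\tau<\infty$ and $\rho<1$, depending only on $\varepsilon$, such that, in $L^2(g_s)$ and for every sweep order,*

$$\operatorname{Var}v\le\tau\sum_i\|D_iv\|^2,\qquad \operatorname{Var}(Sv)\le\rho^2\operatorname{Var}v .$$

**Proof.** Fix $i$. Take two paths $z,z'$ of law $g_s$ which agree before $i$ and are conditionally independent at $i$. After $i$, let them share their coins and merge at the first renewal $T>i$, with $T=n+1$ if there is none. By Jensen's inequality, the $i$th increment of the martingale $\mathbb E[v\mid z_{\le i}]$ has second moment at most $\frac12\mathbb E(v(z')-v(z))^2$.

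Let $x^j=(z'_{\le j},z_{>j})$. Since $x^j$ and $x^{j-1}$ differ only at $j$,

$$v(z')-v(z)=\sum_{j\ge i}\mathbb 1_{\{T>j\}}\big(D_jv(x^j)-D_jv(x^{j-1})\big).$$

Apply (3.1) to the steps of $z'$ between $i$ and $j$, and the ratio bound on $q_{j+1}$ to the next step of $z$. This gives, for $j\ge i-1$,

$$\mathbb P(x^j=x,\ T>j)\le\varepsilon^{-2}(1-2\alpha^2)^{j-i}g_s(x).$$

So the $L^2$ norm of $v(z')-v(z)$ is at most $C\sum_{j\ge i}(1-2\alpha^2)^{(j-i)/2}\|D_jv\|$. Squaring, summing over $i$ and using Young's convolution inequality gives the first bound.

The second follows as in the detectability lemma (Anshu, Arad and Vidick, 2016; see also Blanca and Rafid, 2026). Just after $\Pi_j$ is applied, $D_j$ annihilates the current function. Of the later factors, only $\Pi_{j\pm1}$ can increase the norm of its image under $D_j$. Hence $\|D_jSv\|\le\|d_{j-1}\|+\|d_{j+1}\|$, with $d_1=d_{n+1}=0$. The first bound then gives $\operatorname{Var}(Sv)\le4\tau(\operatorname{Var}v-\operatorname{Var}(Sv))$. □

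Now fix weights $\kappa_i\ge1$ with $\sum\kappa_i^4\le\Lambda n$. Call $b$ *additive* if $b=\sum b_i(z_{i-1},z_i)$. Call two specifications *$\eta$-close* if their $\log p_{kl}$ differ by at most $\eta$ and their $\log\varphi_i$ by at most $\eta\kappa_i$.

Let $Z^k(s,s')$ be obtained by a forward draw from $g_s$ followed by $k$ sweeps for $s'$. The same coins and uniforms are used for all specifications.

**Lemma 3.** *Let $b$ be additive with $|b_i|\le\kappa_i$, and let $s,s'$ be $\eta$-close to $s_0$. Then the absolute mean and the variance of $b(Z^k(s,s'))-b(Z^k(s_0,s_0))$ are at most $n\,\omega_k(\eta)$. The function $\omega_k$ is bounded, tends to $0$ with $\eta$, and depends only on $k,\varepsilon,K,\Lambda$.*

**Proof.** Write the difference as $\sum X_i$, with $|X_i|\le2\kappa_i$. Start from the interval $\{i-1,i\}$ and go back through the $k$ sweeps and the initial draw. At each stage, extend the interval on both sides to the nearest renewal of that stage, or to the end of the sample. The coins and uniforms in the final interval determine $X_i$.

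Whether this interval lies in $[i-r,i+r]$ depends only on the coins there, and it fails to do so with probability at most $Ce^{-cr}$. Consequently, with a smaller $c$,

$$|\operatorname{Cov}(X_i,X_j)|\le C\kappa_i\kappa_je^{-c|i-j|}.\tag{3.2}$$

The kernels at site $j$ of two $\eta$-close specifications differ by at most $C\eta\tilde\kappa_j$, where $\tilde\kappa_j=\sum_l(1-\alpha)^{|l-j|}\kappa_l$. This is immediate for full conditionals. For $q_j$, interpolate the logarithms of the specifications linearly. The derivative is a conditional covariance between an indicator of $z_j$ and an additive function with terms bounded by $2\eta\kappa_l$, and renewals give the geometric factor.

A union bound over the draws in $[i-r,i+r]$ and their possible inputs now gives

$$\mathbb P(X_i\ne0)\le Ce^{-cr}+C\eta\sum_{|j-i|\le r}\tilde\kappa_j .$$

The average over $i$ is at most $C(e^{-cr}+\eta r)$ for every $r\ge1$. By Cauchy–Schwarz, $n^{-1}\sum\mathbb EX_i^2\to0$ uniformly as $\eta\to0$. This settles the mean. By (3.2), the variance is at most $Cn$, and also at most $(2r+1)\sum\mathbb EX_i^2+Cne^{-cr}$ for every $r$. □

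For such a $b$, Lemma 2 bounds the stationary autocovariance at lag $k$ by $Cn\rho^k$. With Lemma 3, it follows that these autocovariances and their sum, divided by $n$, are continuous in the specification, uniformly in $n$.

We return to the Bayesian problem. To exclude rare moves between distant modes, such as label switches, we restrict the prior to a closed ball $\Theta\subset\mathbb R^d$ with centre $\theta_0$. The prior density is smooth and positive on $\Theta$. The $p_{kl}$'s and $\xi_k$'s are smooth functions on $\Theta$, with $p_{kl}>0$ and $\xi_k$ interior to the natural parameter space. Let $\ell_n$ be the log posterior density. We assume that the sequence $y$ satisfies the following condition.

**(R)** $\sum_{i\le n}|t(y_i)|^4=O(n)$ and $\nabla\ell_n(\theta_0)=o(n)$. For some $c>0$ and all large $n$, $-\nabla^2\ell_n\ge cnI$ on $\Theta$. There is a matrix $\mathcal I$ such that $-n^{-1}\nabla^2\ell_n(\theta_n)\to\mathcal I$ whenever $\theta_n\to\theta_0$.

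Suppose that $y$ comes from the stationary model $\theta_0$, with normal or finitely many possible observations. Douc, Moulines and Rydén (2004, Sections 4–6) show that, almost surely, $n^{-1}$ times the log-likelihood converges uniformly to a function maximized at $\theta_0$. They also prove the last limit in (R), where $\mathcal I$ is the Fisher information per observation. Uniform convergence and a Taylor expansion then give $\nabla\ell_n(\theta_0)=o(n)$. So, if $\mathcal I$ is nonsingular, (R) holds for almost every $y$ and every small enough $\Theta$.

Let $U_\theta(z)$ be the complete-data score and $U=U_{\theta_0}$. Define

$$V_n=\frac1n\operatorname{Var}_{g_{\theta_0}}(U),\qquad \Gamma_n=\frac1n\sum_{k\in\mathbb Z}\operatorname{Cov}\big(U(z^{(0)}),U(z^{(k)})\big),$$

where $(z^{(k)})$ is the stationary chain of sweeps with $\theta$ frozen at $\theta_0$. Thus $V_n$ is the missing information per observation. The first formula below agrees with the Gaussian approximation of Sahu and Roberts (1999) for exact data augmentation.

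**Theorem 4.** *Assume* (R). *Let $h\in C^1(\Theta)$ and $x=\mathcal I^{-1}\nabla h(\theta_0)$. For any sweep orders:*

(i) *$n\sigma_F^2(h)=x^{\top}(\mathcal I+2V_n)x+o(1)$;*

(ii) *$n\sigma_S^2(h)=x^{\top}(\mathcal I+V_n+\Gamma_n)x+o(1)$;*

(iii) *$\Gamma_n\ge V_n/2$, and therefore $\liminf\sigma_S^2(h)/\sigma_F^2(h)\ge3/4$ if $\nabla h(\theta_0)\ne0$.*

**Proof.** Take $\kappa_i=1+|t(y_i)|$. The specification at $\theta$ is $C|\theta-\theta_0|$-close to that at $\theta_0$. The score is additive with terms bounded by $C\kappa_i$, so $\operatorname{Var}_{g_\theta}(U_\theta)=O(n)$ uniformly, by Lemma 2. Louis' (1982) identity states that the Hessian of the log-likelihood is

$$\mathbb E_{g_\theta}\nabla U_\theta+\operatorname{Var}_{g_\theta}(U_\theta),\tag{3.3}$$

so $\nabla^2\ell_n=O(n)$ uniformly.

By (R), the mode $\hat\theta$ tends to $\theta_0$. The posterior density of $\zeta=\sqrt n(\theta-\hat\theta)$ converges pointwise to that of $\mathcal N(0,\mathcal I^{-1})$, under a fixed Gaussian envelope. In particular, $n\operatorname{Var}(h\mid y)\to x^\top\mathcal Ix$.

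Next we bound $A^{-1}$ and $B^{-1}$. For $v\in H_0$, we have $\nabla Fv=\operatorname{Cov}_{g_\theta}(v,U_\theta)$, so $|\nabla Fv|^2\le Cn\operatorname{Var}_{g_\theta}v$. The Poincaré inequality for strongly log-concave densities (Brascamp and Lieb, 1976) gives

$$\|Fv\|^2\le(cn)^{-1}\,\mathbb E|\nabla Fv|^2\le C\|v\|_*^2 .$$

Moreover, $\langle v,Bv\rangle=\|v\|_*^2$ and, by Lemma 2, $\langle v,Av\rangle\ge(1-\rho)\|v\|_*^2$. Both inverses are therefore bounded uniformly in $n$.

(i) Centre $h$, and let $b\in H_0$ be $x\cdot U$ minus its mean. Then $\|b\|\le C\|b\|_*=O(\sqrt n)$. We claim that

$$\|nQh-Bb\|=o(\sqrt n).\tag{3.4}$$

Let $\chi$ be smooth, equal to 1 near $\theta_0$ and to 0 near the boundary of $\Theta$. We have $\nabla\log\pi(\theta\mid y,z)=\nabla\ell_n+(I-F)U_\theta$. The identity $\int\nabla(\chi\,\pi(\theta\mid y,z))\,d\theta=0$ thus reads

$$Q(I-F)[\chi\,x\cdot U_\theta]=Q[-\chi\,x\cdot\nabla\ell_n-x\cdot\nabla\chi].$$

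For fixed $\theta$, the function $\chi\,x\cdot U_\theta-x\cdot U$ is additive with terms bounded by $C|\theta-\theta_0|\kappa_i$. By Lemma 2, the left side is $Bb+o(\sqrt n)$ in $L^2$. The bracket on the right, divided by $\sqrt n$, converges pointwise in $\zeta$ to $\nabla h(\theta_0)\cdot\zeta$, and so does $\sqrt n\,h$. Both are bounded by $C(1+|\zeta|)$, so their difference tends to 0 in $L^2$. This proves (3.4).

By (2.2), $n^2\Delta_F=2\|b\|_*^2+o(n)$. Continuity in the specification gives $\|b\|_*^2=n\,x^\top V_nx+o(n)$, and (i) follows.

(ii) Let $S_0$ be the sweep operator at $\theta_0$, acting on functions of $z$. For fixed $\theta$, $S^kb-S_0^kb$ is the conditional expectation of $b(Z^k(\theta,\theta))-b(Z^k(\theta,\theta_0))$ given the initial draw. Lemma 3 and the concentration of the posterior give, for each $k$,

$$\|S^kb-S_0^kb\|_*=o(\sqrt n).\tag{3.5}$$

Fix $m$, and let $w_m\in H_0$ be $\sum_{k<m}S_0^kb$ minus its mean. Since $I-S=(I-S)(I-F)$, (3.5) yields

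$$(I-S)w_m=(I-S^m)(I-F)b+o(\sqrt n).$$

Apply $Q$, and use Lemma 2, (3.4) and the bound on $A^{-1}$. We obtain $\|nA^{-1}Qh-w_m\|\le C\rho^m\sqrt n+o(\sqrt n)$, with $C$ independent of $m$. Then (2.2), (3.4) and (3.5) give

$$n^2\Delta_S=2\sum_{k<m}\langle(I-F)b,S^kb\rangle+O(\rho^mn)+o(n).$$

The $k$th term is the posterior mean of the lag-$k$ autocovariance of $b$ with $\theta$ frozen. It differs from the value at $\theta_0$ by $o(n)$. Letting $n$ and then $m$ tend to infinity gives $n\Delta_S=x^\top(V_n+\Gamma_n)x+o(1)$.

(iii) Work in $L^2(g_{\theta_0})$. For an arbitrary vector $x$, let $b$ be $x\cdot U$ centred, and let $w=\sum_{k\ge0}S_0^kb$. By (2.1),

$$b=\sum_id_i(w),\qquad n\,x^\top\Gamma_nx=2\langle w,b\rangle-\|b\|^2=\sum_i\|d_i(w)\|^2.\tag{3.6}$$

Since $b$ is additive, $D_jb$ depends only on $z_{j-1},z_j,z_{j+1}$. Hence $D_iD_jb=0$ for $|i-j|\ge2$, and the $D_ib$ of equal parity are orthogonal. As $\langle b,D_ib\rangle=\|D_ib\|^2$, Bessel's inequality for each parity gives $\sum\|D_ib\|^2\le2\|b\|^2$. Therefore

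$$\|b\|^4=\Big(\sum_i\langle d_i(w),D_ib\rangle\Big)^2\le2\|b\|^2\,n\,x^\top\Gamma_nx .$$

Since $\|b\|^2=n\,x^\top V_nx$, we get $\Gamma_n\ge V_n/2$, and so $\mathcal I+V_n+\Gamma_n\ge\frac34(\mathcal I+2V_n)$. □

We now show that gains occur. Let states and observations take the values $\pm1$, with

$$p_{ab}=\tfrac12(1+\lambda ab)+ub,\qquad \mathbb P(y_i=z_i\mid z)=\tfrac12(1+\delta).\tag{3.7}$$

The data come from the stationary model with $u=0$, $|\lambda|<1$ and $0<\delta<1$. The limits in the next theorem hold for almost every $y$ and every small enough ball $\Theta$ around the true parameter.

**Theorem 5.** (i) *Let $\delta$ be known, $\theta=(u,\lambda)$ and $h=u$. Given $\lambda$ and $\eta>0$, for all small enough $\delta$ and any sweep orders,*

$$\limsup_{n\to\infty}\left|\frac{\sigma_S^2(h)}{\sigma_F^2(h)}-1-\frac{\lambda}{(1-\lambda)^2}\right|\le\eta .$$

*In particular, the constant $3/4$ in Theorem 4 is best possible for every order.*

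(ii) *Let $u=0$ be known and $\theta=(\lambda,\delta)$, and sweep from left to right. Given $\delta$, for all small enough $\lambda\neq0$ of either sign there are linear functions $h,h'$ of $\theta$ such that*

$$\limsup\frac{\sigma_S^2(h)}{\sigma_F^2(h)}<1<\liminf\frac{\sigma_S^2(h')}{\sigma_F^2(h')}.$$

**Proof.** Put $\mu=2u/(1-\lambda)$. Then $\mathbb Ey_i=\delta\mu$ and $\mathbb Ey_iy_{i+k}=\delta^2(\mu^2+\lambda^k(1-\mu^2))$ for $k=1,2$. In both cases these three moments have a Jacobian of rank 2 at $\theta_0$, and the corresponding sums have variances $O(n)$. The information inequality shows that $\mathcal I$ is nonsingular, so (R) holds.

(i) The symmetry $(y,u)\mapsto(-y,-u)$ of the stationary likelihood makes $\mathcal I$ diagonal. By Theorem 4, the ratio is $(\mathcal I+V_n+\Gamma_n)_{uu}/(\mathcal I+2V_n)_{uu}+o(1)$.

The specification $\varphi_i(z_i)=1+\delta y_iz_i$ is $O(\delta)$-close to $\varphi_i\equiv1$, for which (3.3) vanishes. By Lemmas 2 and 3, as $\delta\to0$, we have $\mathcal I\to0$, and $V_n,\Gamma_n$ tend to their values at $\delta=0$ uniformly in $n$ and $y$. It remains to compute these values.

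The $u$-component of $U$ is a multiple of

$$b=\sum_{i=2}^n(z_i-\lambda z_{i-1}).\tag{3.8}$$

At $\delta=0$ its terms are martingale differences, so

$$\|b\|^2=(n-1)(1-\lambda^2),\qquad\langle b,z_i\rangle=(1+\lambda)(1-\lambda^{i-1}).$$

Put $e_i=D_iz_i$. Then $e_n=z_n-\lambda z_{n-1}$ and, for $1<i<n$,

$$e_i=z_i-\frac{\lambda(z_{i-1}+z_{i+1})}{1+\lambda^2},\qquad\|e_i\|^2=\frac{1-\lambda^2}{1+\lambda^2}.$$

Each $\Pi_i$ thus preserves affine functions of $z$. So $w$ in (3.6) is affine, and $d_i(w)=c_ie_i$ for some scalars $c_i$. Since $\langle e_j,z_i\rangle=0$ for $j\ne i$, we have $c_i\|e_i\|^2=\langle b,z_i\rangle$. Whatever the order, it follows that

$$\frac{(\Gamma_n)_{uu}}{(V_n)_{uu}}=\frac1{\|b\|^2}\sum_i\frac{\langle b,z_i\rangle^2}{\|e_i\|^2}\longrightarrow\frac{1+\lambda^2}{(1-\lambda)^2}.\tag{3.9}$$

The average of this limit and 1 is (1.2).

(ii) Write $\lambda=\tanh J$ and $\delta=\tanh H$, so that $g_{\theta_0}\propto\exp(J\sum z_{i-1}z_i+H\sum y_iz_i)$. For suitable vectors $x_\pm$, up to additive constants,

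$$x_\pm\cdot U=b_\pm=\sum z_{i-1}z_i\pm\sum y_iz_i .$$

We expand the autocovariances of $b_\pm$ in $J$, for $|J|\le1$, with $y$ held fixed. Constants depend only on $\delta$.

In the notation of Theorem 1(ii), $\|D_jS_0v\|\le\|D_jd_{j-1}\|$ for $j\ge3$, and $D_2S_0v=0$. Since $v_j$ does not involve $z_j$, we can write $d_{j-1}=a\,(z_{j-1}-M)$. Here $a$ involves neither $z_{j-1}$ nor $z_j$, and $M=\tanh(Hy_{j-1}+J(z_{j-2}+z_j))$. We have $|D_jM|\le2|J|$ and $\|d_{j-1}\|^2=\mathbb E[a^2(1-M^2)]\ge c\|a\|^2$. Hence $\|D_jd_{j-1}\|\le C|J|\,\|d_{j-1}\|$.

Lemma 2 now gives $\operatorname{Var}(S_0v)\le CJ^2\operatorname{Var}v$. For small $J$, the lags $k\ge2$ therefore contribute $O(J^2n)$ in total.

For lag 1, let $z'$ be the result of sweeping $z$. The pairs $(z_i',z_{i+1})$ follow a nearest-neighbour model whose potentials and their $J$-derivatives are bounded. The second $J$-derivative of $\operatorname{Cov}(b_\pm(z),b_\pm(z'))$ is a sum of joint cumulants of orders 3 and 4 of sums of bounded local functions. It is $O(n)$, because renewals make joint cumulants of local functions decay geometrically in the largest gap between their sites.

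At $J=0$ all coordinates of $z$ and $z'$ are independent. The derivative of their log density there is, up to a constant,

$$\sum z_{i-1}z_i+\sum(z_i'-\delta y_i)(z_{i-1}'+z_{i+1}),\qquad z_{n+1}:=0 .$$

Only the terms involving both $z$ and $z'$ contribute to the derivative of the covariance. Thus

$$\operatorname{Cov}(b_\pm(z),b_\pm(z'))=J\sum_i\operatorname{Cov}_0(b_\pm,z_i)\operatorname{Cov}_0(b_\pm,z_{i+1})+O(J^2n),$$

where the covariance at $J=0$ is $\operatorname{Cov}_0(b_\pm,z_i)=(1-\delta^2)(\delta y_{i-1}+\delta y_{i+1}\pm y_i)$ for $2<i<n$. The averages of $y_iy_{i+k}$ tend almost surely to $\delta^2\lambda^k$ for $k\ge1$. Hence

$$x_\pm^\top(\Gamma_n-V_n)x_\pm=\pm4\delta(1-\delta^2)^2\lambda+O(\lambda^2)+o(1).$$

Theorem 4, applied to the two functions $x_\pm^\top\mathcal I\theta$, completes the proof. □

A strict gain does not require a restricted prior.

**Corollary 6.** *Let $K=2$, with $\mathcal N(\xi_k,1)$ observations, and $h=p_{21}-p_{12}$. For every $\eta>0$ there is an $n$ such that, for every $y$ and every order, some Dirichlet and normal priors give*

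$$0<\Delta_S(h)<(\tfrac34+\eta)\,\Delta_F(h).$$

*The constant in Theorem* 1(iii) *is therefore best possible among conjugate priors.*

**Proof.** Take independent priors $\xi_k\sim\mathcal N(0,1/N)$ and $p_{12},p_{21}\sim\operatorname{Beta}(N(1-\lambda)/2,\,N(1+\lambda)/2)$. Let $N\to\infty$ with $n$ fixed. For each $z$, the law $\pi(\theta\mid y,z)$ concentrates on $\xi_1=\xi_2=0$ and $p_{12}=p_{21}=(1-\lambda)/2$. The matrices $QS$ and $QF$ thus converge to the positive transition matrices of the sweep and the exact draw for (3.7) with $u=\delta=0$.

Code states 1 and 2 as $+1$ and $-1$. The formula for a Beta posterior mean shows that $2NQh$ converges to (3.8). By (2.2), $\Delta_S/\Delta_F$ tends to $(V_n+\Gamma_n)_{uu}/(2V_n)_{uu}$, evaluated at $\delta=0$. By (3.9), it suffices to take $\lambda$ near $-1$, then $n$ large, then $N$ large. □

## 4. Conclusion

Neither sampler dominates the other in Monte Carlo variance, even before accounting for the cost of updating $z$, which is $O(nK)$ for a sweep and $O(nK^2)$ for the recursions. Near a regular mode, the comparison for smooth functions reduces to that of $\Gamma_n$ with $V_n$. In that setting the sweep saves at most a quarter of the iterations asymptotically, and can come arbitrarily close to this saving. Its loss, by (1.2), is unbounded as the chain becomes persistent.

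One constant remains undetermined. For the left-to-right order and arbitrary $n$ and $h$, Theorem 1 and Corollary 6 only place the best value of $\gamma$ in $[2/3,3/4]$. The value $3/4$ would follow if the factor 3 in the proof of Theorem 1(ii) could be replaced by 2. We expect this to be true but have not proved it.
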